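# ON THE MINIMAL SMALLEST SINGULAR VALUE OF SUBFRAMES: FRAMES OF $n+2$ VECTORS AND CYCLIC FRAMES

Claude

*Autonomous unpublished manuscript*

*Abstract.* For a real $N$ by $n$ matrix $A$ with rows of norm at most 1, let $\tau(A)$ be the least singular value among its $n$ by $n$ submatrices. The maximum of $\tau$ and the maximizers were known for $N=n+1$ and for $n=2$. We determine both for $N=n+2$. The maximizer is a weighted harmonic frame. It is unique up to the obvious symmetries, and it is not tight when $n\geqslant3$. All three cases follow from one theorem on cyclic matrices, that is, matrices whose maximal minors have one strict sign after the rows are suitably reordered and signed. In this class we find the maximum and the maximizers whenever $N-n$ is odd, $N-n=2$, or $n\leqslant4$. For the remaining sizes we find the maximum up to a factor $\sqrt{(N-n)/(N-n-1)}$. As an application, the exponential decay conjectured by Balan and Wang for $N=2n-1$ holds for cyclic matrices, and we compute the optimal exponential rate in that class.

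*Mathematics subject classification* (2020): 15A18, 15B48, 42C15.

*Keywords and phrases*: Singular values, frames, total positivity, erasures, phase retrieval.

## 1. Introduction

A signal in $\mathbb R^n$ can be recovered from any $n$ of its $N$ frame coefficients if every $n$ of the frame vectors are linearly independent. The stability of this recovery is governed by singular values. Let $A$ be a real $N$ by $n$ matrix with rows $\mathbf a_1,\dots,\mathbf a_N$, let $A_S$ be the submatrix with rows indexed by $S$, and put
$$\tau(A)=\min_{S\subseteq\{1,\dots,N\},\,|S|=n}\sigma_n(A_S). \tag{1.1}$$
Quantities of this kind occur in the theory of erasure-robust frames (see, for example, [4]) and in phase retrieval [1]. We ask how large $\tau(A)$ can be when all $\|\mathbf a_p\|\leqslant1$.

For $N=n+1$ one has $\tau(A)\leqslant1/\sqrt n$ (see [1] and [12]). In [11], Liu showed that equality characterizes the regular simplex, up to the signs of the rows. For $n=2$ he obtained the sharp bound $\sqrt2\sin\frac{\pi}{2N}$, attained, up to signs, only by $N$ adjacent vertices of a regular $2N$-gon. He also observed that an optimal equiangular frame of 6 vectors in $\mathbb R^4$ has $\tau=0$, so equiangularity does not explain the next case $N=n+2$. To our knowledge, only the order of magnitude $n^{-3/2}$ was known in that case (see [1] and [12]).

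For more rows, Balan and Wang [1] proposed the rate $n^{-(k-1/2)}$ when $k=N-n$ is fixed, and conjectured exponential decay when $N=2n-1$ (see also [2]). In the latter case the decay for Gaussian matrices was recently determined in [14] and [7]. For $n=3$ or $k=3$ the problem is related to thin triangles in planar point sets [12], for which a new construction was given in [15].

Our first contribution is the solution of the case $N=n+2$. We prove that every real $n+2$ by $n$ matrix with rows of norm at most 1 satisfies
$$\tau(A)\leqslant\sqrt{\frac{n+2}{n+2L^2}},\qquad L=\frac{\cos\frac{\pi}{n+2}}{1-\cos\frac{\pi}{n+2}}, \tag{1.2}$$
and that exactly one matrix, up to symmetries, attains this bound.

Our second contribution is a theorem that contains (1.2) and both theorems of [11]. We call $A$ *cyclic* if, after permuting its rows and changing some of their signs, all its $n$ by $n$ minors are nonzero and have the same sign. When $\min(n,N-n)\leqslant2$, every matrix with $\tau(A)>0$ is cyclic. In all sizes the class includes the real Vandermonde matrices with distinct nodes, with arbitrary nonzero row weights and in an arbitrary polynomial basis. We show that a cyclic matrix with rows of norm at most 1 satisfies
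$$\tau(A)\leqslant\Bigg(\sum_{j=1}^n\ \prod_{\substack{1\leqslant l\leqslant n\\ l\ne j}}\frac{\cos^2\frac{\pi(2l-n-1)}{2N}}{\sin^2\frac{\pi(j-l)}{N}}\Bigg)^{-1/2} \tag{1.3}$$
if $N-n$ is odd, $N-n=2$, or $n\leqslant4$, and we identify the unique extremal matrix. It suffices to assume that the mean of the squared row norms is at most 1.

For the remaining sizes we do not determine the exact maximum. The value in (1.3) is still attained, but our upper bound is larger by the factor $\sqrt{k/(k-1)}\leqslant2/\sqrt3$. The cyclic hypothesis cannot be dropped when $\min(n,N-n)\geqslant3$ is fixed and $N$ is large.

As in [11], the upper bound starts by expanding one vector in terms of $n$ rows and comparing norms. The main additional step is an inequality for cyclic averages of the expansion coefficients. It uses the parametrization of totally positive matrices described by Fomin and Zelevinsky [5]. Its extremal subspace is the cyclically symmetric point of the positive Grassmannian studied by Karp [8]. One of our averages is, up to normalization, the superpotential of the Grassmannian considered there, and convexity in logarithmic coordinates is a known tool for such functions (see [6]). Sharpness rests on an inequality of Rietsch [13] for Schur polynomials at roots of unity.

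Section 2 contains the lemmas and the main theorems. In Section 3 we treat tight frames and show that the cyclic hypothesis is needed. Section 4 gives applications to erasures and to phase retrieval.

## 2. On the minimal smallest singular value

Throughout, $2\leqslant n<N$, $[n]=\{1,\dots,n\}$, $\|\cdot\|_F$ is the Frobenius norm, and
$$k=N-n,\qquad c=\frac{N+n+1}2,\qquad h=\frac{\pi}{2N},\qquad\theta_r=\frac{\pi(2r-n-1)}N\quad(1\leqslant r\leqslant N).$$
We extend every vector $v\in\mathbb C^N$, and likewise the sequence of rows of $A$, to all integer indices by the rule $v_{p+N}=(-1)^{n-1}v_p$. The shift $(Zv)_p=v_{p+1}$ is then a real orthogonal matrix. It has the orthogonal eigenbasis $f_r=(e^{\mathrm ip\theta_r})_{p=1}^N$, with eigenvalues $e^{\mathrm i\theta_r}$. We write
$$\hat y_r=\sum_{p=1}^Ny_pe^{\mathrm ip\theta_r},\qquad\text{so that}\qquad\sum_{r=1}^N|\hat y_r|^2=N\|y\|^2. \tag{2.1}$$

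For an $n$-element set $I$ of residues modulo $N$, let $\Delta_I(A)$ be the corresponding minor, with the rows taken in increasing order in $[N]$. The sign rule gives
$$\Delta_I(ZA)=\Delta_{I+1}(A). \tag{2.2}$$
We call an $n$-dimensional subspace of $\mathbb R^N$ *positive* if the maximal minors of a basis matrix are nonzero and of one sign. Since $\theta_{n+1-r}=-\theta_r$ for $r\in[n]$, the vectors $f_1,\dots,f_n$ span the complexification of a real subspace $V$. This subspace is positive, because
$$\det\big(e^{\mathrm ip_a\theta_r}\big)_{a,r=1}^n=\prod_{a<b}2\mathrm i\sin\frac{\pi(p_b-p_a)}N .$$

Let $\mathcal T$ be the span of the functions $x\mapsto e^{\mathrm ix\theta_r}$, $r\in[n]$. Its Lagrange basis for the nodes $1,\dots,n$ is
$$\ell_j(x)=\prod_{l\in[n]\setminus\{j\}}\frac{\sin(\pi(x-l)/N)}{\sin(\pi(j-l)/N)},\qquad j\in[n].$$
Thus $g=\sum_jg(j)\ell_j$ for every $g\in\mathcal T$, and
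$$(-1)^{n-j}\ell_j(x)>0\qquad(n<x<N+1). \tag{2.3}$$
Finally, put
$$\Lambda=\Big(\sum_{j=1}^n\ell_j(c)^2\Big)^{1/2},\qquad L_m=\sum_{j=1}^n|\ell_j(m)|\quad(m\in[N]).$$
The right side of (1.3) equals $1/\Lambda$.

First, we record the standard fact that the cyclic hypothesis is automatic in small rank or corank.

**LEMMA 2.1.** *If $\min(n,k)\leqslant2$ and $\tau(A)>0$, then $A$ is cyclic.*

*Proof.* Consider a matrix with one or two columns and nonzero maximal minors. With one column, sign changes make all entries positive. With two columns, choose the signs so that the rows have arguments in $[0,\pi)$, and sort the rows by argument. In both cases all maximal minors become positive. This settles $n=2$.

If $k\leqslant2$, let the columns of $U$ be a basis of $\ker A^T$. Complementary minors satisfy
$$\det A_{[N]\setminus T}=\kappa\,(-1)^{\sum_{p\in T}p}\det U_T\qquad(|T|=k)$$
with a constant $\kappa\neq0$. Choose a signed permutation matrix $\Pi$ such that $\Pi U$ has positive maximal minors, and let $D=\operatorname{diag}((-1)^p)$. The same identity, applied to $D\Pi A$ and $D\Pi U$, shows that the maximal minors of $D\Pi A$ have one sign. $\square$

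The next lemma relates $\Lambda$ to the numbers $L_m$.

**LEMMA 2.2.** *Let $\xi=(\ell_1(c),\dots,\ell_n(c),0,\dots,0)^T\in\mathbb R^N$. Then $|\hat\xi_m|=L_m$ for all $m\in[N]$, and hence*
$$\sum_{m=1}^NL_m^2=N\Lambda^2. \tag{2.4}$$
*For $m\leqslant n$ one has $L_m=1$. For $n<m\leqslant N$ one has $L_m>1$ and*
$$|\ell_j(m)|=\prod_{n<l\leqslant N,\ l\neq m}\left|\frac{\sin(\pi(l-j)/N)}{\sin(\pi(l-m)/N)}\right|. \tag{2.5}$$

*Proof.* The function $g(x)=\sum_j\ell_j(c)e^{\mathrm i\theta_j(x-(n+1)/2)}$ lies in $\mathcal T$, and $g(m)=e^{-\mathrm i(n+1)\theta_m/2}\hat\xi_m$. For $r\leqslant n$, interpolation gives $\hat\xi_r=e^{\mathrm ic\theta_r}$. Therefore
$$g(r)=e^{\mathrm iN\theta_r/2}=(-1)^re^{-\mathrm i\pi(n+1)/2}.$$
Interpolating $g$ and using (2.3), we get $|\hat\xi_m|=|\sum_r(-1)^r\ell_r(m)|=L_m$. Now (2.4) follows from (2.1).

Clearly $L_m=1$ for $m\leqslant n$. For $m>n$, consider the identity $e^{\mathrm im\theta_1}=\sum_j\ell_j(m)e^{\mathrm ij\theta_1}$. The first two terms on the right are nonzero and have different arguments, by (2.3) and $|\theta_1|<\pi$. The strict triangle inequality gives $L_m>1$.

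Finally, the product $\prod_{l\in[N]\setminus\{u\}}|\sin(\pi(u-l)/N)|$ has the same value for $u=j$ and for $u=m$. Cancelling the common factor $|\sin(\pi(m-j)/N)|$ and rearranging gives (2.5). $\square$

For the key lemma we use the following result from [5]. A matrix is *totally positive* if all its minors are positive. A minor is *initial* if its rows are consecutive, its columns are consecutive, and it involves the first row or the first column.

> **(FZ)** For each $d$ there is a $d$ by $d$ polynomial matrix $W(t)$ such that $\{W(t):t\in\mathbb R_{>0}^{d^2}\}$ is the set of all totally positive $d$ by $d$ matrices. Every minor of $W(t)$ is a polynomial with nonnegative coefficients, and every initial minor is a monomial.

A rectangular totally positive matrix is the upper left block of a square one. To see this, append rows or columns one at a time, choosing each successive entry sufficiently large. Hence the upper left $k$ by $n$ block $M(t)$ of $W(t)$, with $d=\max(k,n)$, runs through all totally positive $k$ by $n$ matrices.

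**LEMMA 2.3.** *Suppose that the column space of $A$ is positive. For $p,m\in[N]$ write*
$$\mathbf a_{p+m}=\sum_{j=1}^n\gamma^p_j(m)\,\mathbf a_{p+j}. \tag{2.6}$$
*Then, for $j\in[n]$ and $n<m\leqslant N$, the numbers $(-1)^{n-j}\gamma_j^p(m)$ are positive, and*
$$\frac1N\sum_{p=1}^N(-1)^{n-j}\gamma_j^p(m)\geqslant|\ell_j(m)|. \tag{2.7}$$

*Proof.* Let $I=([n]\setminus\{j\})\cup\{m\}$. By Cramer's rule and (2.2),
$$(-1)^{n-j}\gamma_j^p(m)=\frac{\Delta_{I+p}(A)}{\Delta_{[n]+p}(A)}>0. \tag{2.8}$$
So the left side of (2.7) is a smooth function $F$ of the column space, defined on the open set of positive subspaces in the Grassmannian. By (2.2), $F$ is invariant under $Z$. Since $\mathcal T$ is translation invariant, $\gamma_j^p(m)=\ell_j(m)$ when the column space is $V$. We must therefore show that $V$ minimizes $F$.

We first show that $V$ is a critical point. The shift fixes $V$ and acts on the tangent space $\operatorname{Hom}(V,V^\perp)$ by $\phi\mapsto Z\phi Z^{-1}$. The eigenvalues of this action are $e^{\mathrm i(\theta_s-\theta_r)}$ with $r\leqslant n<s\leqslant N$. They are $N$-th roots of unity different from 1, so $\sum_{p=1}^NZ^p\phi Z^{-p}=0$. By invariance,
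$$dF_V(\phi)=\frac1N\,dF_V\Big(\sum_{p=1}^NZ^p\phi Z^{-p}\Big)=0. \tag{2.9}$$

Next we join $V$ to any positive subspace by a path along which $F$ is convex. A positive subspace has a basis matrix $\begin{bmatrix}I_n\\B\end{bmatrix}$. Define the $k$ by $n$ matrix $M$ by $B_{a,b}=(-1)^{n-b}M_{a,n+1-b}$. For $J\subseteq[n]$ and $R\subseteq[k]$ of equal size, Laplace expansion gives
$$\Delta_{([n]\setminus J)\cup(n+R)}=\det M_{R,\,n+1-J},$$
where the empty minor is 1. Thus positive subspaces correspond exactly to totally positive matrices $M$, and they are parametrized by $M=M(t)$.

If the index set on the left is a cyclic interval $[n]+p$ different from $[n]$, then $J$ and $R$ are intervals, and either $1\in R$ or $n\in J$. So the denominators in (2.8) are equal to 1 or to initial minors of $M(t)$. By (FZ), $F$ is a Laurent polynomial in $t$ with nonnegative coefficients.

Let $t_0$ represent $V$ and let $t_1$ represent the column space of $A$. Put $t(s)=t_0^{1-s}t_1^s$, coordinate by coordinate, and let $\varphi(s)$ be the value of $F$ at $t(s)$. Then $\varphi$ is a finite sum of terms $be^{as}$ with $b>0$, so it is convex. By (2.9), $\varphi'(0)=0$. Hence $\varphi(1)\geqslant\varphi(0)$, which is (2.7). $\square$

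When $k$ is odd, $c$ is an integer, and we shall apply Lemma 2.3 with $m=c$. When $k$ is even there is no row with index $c$. The following lemma supplies a combination of rows to take its place.

**LEMMA 2.4.** *Let $k$ be even, and suppose that $k=2$ or $n\leqslant4$. Then there is $q\in\mathbb R^N$ such that*
$$q_m\geqslant0\quad(m>n),\qquad\hat q_r=e^{\mathrm ic\theta_r}\quad(r\leqslant n),\qquad|\hat q_r|<1\quad(r>n).$$

*Proof.* If $k=2$ or $n=2$, take
$$q_m=\frac1N\sum_{r=1}^ne^{\mathrm i(c-m)\theta_r}=\frac{\sin(n\pi(c-m)/N)}{N\sin(\pi(c-m)/N)}.$$
Then $\hat q_r=e^{\mathrm ic\theta_r}$ for $r\leqslant n$, and $\hat q_r=0$ for $r>n$. For $m>n$ we have $n|c-m|\leqslant n(k-1)/2\leqslant N$, so $q_m\geqslant0$.

If $n=3$, take $q_{c\pm1/2}=1/(2\cos^2h)$, $q_2=-\tan^2h$, and all other entries zero. Then
$$e^{-\mathrm ic\theta_r}\hat q_r=\frac{\cos(2(r-2)h)-(-1)^r\sin^2h}{\cos^2h}.$$
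This equals 1 for $r=1,2,3$. For $4\leqslant r\leqslant N$ we have $|\cos(2(r-2)h)|<\cos2h$, so its modulus is less than 1.

If $n=4$, take $q_{c\pm1/2}=\cos h/(2\cos2h)$, $q_2=-q_3=\sin h/(2\cos2h)$, and all other entries zero. Then
$$e^{-\mathrm ic\theta_r}\hat q_r=\frac{\cos\big((2r-5-(-1)^r)h\big)}{\cos2h}.$$
This equals 1 for $r=1,2,3,4$. Since $N$ is even, the angle in the numerator lies in $[6h,\pi-6h]$ for $5\leqslant r\leqslant N$. So the modulus is less than 1 for these $r$. $\square$

To prove sharpness we must control all submatrices, including those with nonconsecutive rows. We use the following inequality of Rietsch [13], in which $s_\mu$ denotes a Schur polynomial.

> **(R)** If $z_1,\dots,z_n$ are distinct roots of $z^N=(-1)^{n-1}$, and the partition $\mu$ has at most $n$ parts, each at most $N-n$, then $|s_\mu(z_1,\dots,z_n)|\leqslant s_\mu(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_n})$.

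By homogeneity, the same bound holds when the $z_a$ are distinct $N$-th roots of unity.

**LEMMA 2.5.** *If $y\in\mathbb R^N$ has at most $n$ nonzero entries, then*
$$|\hat y_m|\leqslant\sum_{r=1}^n|\ell_r(m)|\,|\hat y_r|\qquad(m\in[N]). \tag{2.10}$$

*Proof.* Only the case $m>n$ needs proof. Let $u_m=\sum_{a=1}^nb_az_a^{m-1}$ with distinct $z_a$. Cramer's rule and the bialternant formula for Schur polynomials give
$$u_m=\sum_{r=1}^n(-1)^{n-r}s_{(m-n,1^{n-r})}(z_1,\dots,z_n)\,u_r .$$
For $z_a=e^{\mathrm i\theta_a}$ this is interpolation in $\mathcal T$, so the coefficient of $u_r$ is then $\ell_r(m)$. The sequence $\hat y_m$ has the stated form with bases $e^{2\pi\mathrm ip/N}$, where $p$ runs over an $n$-element set containing the support of $y$. The partition $(m-n,1^{n-r})$ satisfies the conditions of (R), and (2.10) follows. $\square$

We can now define the extremal matrix. Put
$$\lambda_r=\frac1{N\Lambda^2}\sum_{m=1}^NL_m|\ell_r(m)|,\qquad r\in[n]. \tag{2.11}$$
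These weights are positive, and their sum is 1 by (2.4). Also $\lambda_{n+1-r}=\lambda_r$, because $\ell_{n+1-r}(n+1-x)=\ell_r(x)$ and each $|\ell_r|$ has period $N$.

Let $A_*$ be the $N$ by $n$ matrix whose $p$-th row consists of the numbers
$$\sqrt{2\lambda_r}\cos p\theta_r,\quad\sqrt{2\lambda_r}\sin p\theta_r\qquad(1\leqslant r\leqslant n/2),$$
followed by $\sqrt{\lambda_{(n+1)/2}}$ if $n$ is odd. Its rows are unit vectors. Its column space is $V$, so it is cyclic.

**THEOREM 2.6.** *For all $2\leqslant n<N$ one has $\tau(A_*)=1/\Lambda$. Let $A$ be any cyclic $N$ by $n$ matrix with $\|A\|_F^2\leqslant N$, for instance one with rows of norm at most 1.*

*(a) If $k$ is odd, $k=2$, or $n\leqslant4$, then*
$$\tau(A)\leqslant\frac1\Lambda . \tag{2.12}$$
*Equality holds if and only if $\Pi A=A_*O$ for a signed permutation matrix $\Pi$ and an orthogonal matrix $O$.*

*(b) For every even $k$,*
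$$\tau(A)\leqslant\sqrt{\frac k{k-1}}\cdot\frac1\Lambda . \tag{2.13}$$

*Proof.* *The value of $\tau(A_*)$.* For real $y$ we have $\|A_*^Ty\|^2=\sum_{r\leqslant n}\lambda_r|\hat y_r|^2$. If $y$ has at most $n$ nonzero entries, then Lemma 2.5 and the Cauchy–Schwarz inequality give
$$N\|y\|^2=\sum_{m=1}^N|\hat y_m|^2\leqslant\sum_{m=1}^NL_m\sum_{r=1}^n|\ell_r(m)|\,|\hat y_r|^2=N\Lambda^2\|A_*^Ty\|^2 .$$
Hence $\tau(A_*)\geqslant1/\Lambda$. The vector $\xi$ of Lemma 2.2 has $\|\xi\|=\Lambda$ and $\|A_*^T\xi\|=1$, so equality holds.

*A general upper bound.* After a signed permutation of the rows, we may assume that the column space of $A$ is positive. Write $\tau=\tau(A)>0$. Suppose that $x\in[n+1,N]$ and $q\in\mathbb R^N$ satisfy
$$q_m\geqslant0\quad(m>n),\qquad\hat q_r=e^{\mathrm ix\theta_r}\quad(r\leqslant n),\qquad|\hat q_r|\leqslant1\quad(r>n). \tag{2.14}$$
If $x$ is an integer, the coordinate vector $q=e_x$ has these properties.

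The matrix $Q=\sum_mq_mZ^m$ satisfies $Qf_r=\hat q_rf_r$, so it is a contraction. By (2.6), the $p$-th row of $QA$ is
$$\mathbf w_p=\sum_{m=1}^Nq_m\mathbf a_{p+m}=\sum_{j=1}^n\eta_j^p\,\mathbf a_{p+j},\qquad\eta_j^p=\sum_{m=1}^Nq_m\gamma_j^p(m).$$
In particular $\|\mathbf w_p\|\geqslant\tau\|\eta^p\|$.

Let $\bar\eta=\frac1N\sum_p\eta^p$. For $m\leqslant n$ we have $\gamma_j^p(m)=\ell_j(m)$, and for $m>n$ we can use (2.7) together with $q_m\geqslant0$. This gives
$$(-1)^{n-j}\bar\eta_j\geqslant(-1)^{n-j}\sum_{m=1}^Nq_m\ell_j(m)=|\ell_j(x)|. \tag{2.15}$$
The last equality holds by (2.3) and because (2.14) implies $\sum_mq_mg(m)=g(x)$ for all $g\in\mathcal T$. Consequently,
$$N\geqslant\|A\|_F^2\geqslant\|QA\|_F^2\geqslant\tau^2\sum_{p=1}^N\|\eta^p\|^2\geqslant N\tau^2\|\bar\eta\|^2\geqslant N\tau^2\sum_{j=1}^n\ell_j(x)^2. \tag{2.16}$$

*Proof of (a).* Take $x=c$. Use $q=e_c$ if $k$ is odd, and the vector of Lemma 2.4 if $k$ is even. Then (2.16) gives (2.12).

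Suppose that $\tau=1/\Lambda$. Every inequality in (2.16) is then an equality. The last two, together with (2.15), force
$$\eta_j^p=\ell_j(c)\qquad\text{for all }p\text{ and }j. \tag{2.17}$$

We claim that the column space of $A$ is $V$. If $k$ is even, this follows from $\|QA\|_F=\|A\|_F$, since $|\hat q_r|<1$ for $r>n$. If $k$ is odd, (2.17) says that
$$\Big(Z^c-\sum_{j=1}^n\ell_j(c)Z^j\Big)A=0 .$$
The operator in parentheses multiplies $f_r$ by $e^{\mathrm ic\theta_r}-\hat\xi_r$. For $r>n$ this number is nonzero, because $|\hat\xi_r|=L_r>1$. The claim follows.

We also have $\|\mathbf w_p\|=\tau\|\eta^p\|$ for every $p$. The Gram matrix of $\mathbf a_{p+1},\dots,\mathbf a_{p+n}$ has all eigenvalues at least $\tau^2$, so $\eta^p$ is an eigenvector of it with eigenvalue $\tau^2$. In other words, $\langle\mathbf w_p,\mathbf a_{p+j}\rangle=\Lambda^{-2}\ell_j(c)$ for $j\in[n]$. Since the column space is $V$, interpolation gives
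$$\langle\mathbf w_p,\mathbf a_{p+m}\rangle=\Lambda^{-2}\sum_{j=1}^n\ell_j(m)\ell_j(c)\qquad(p,m\in[N]).$$
These numbers determine $QAA^T$, and they do not depend on $A$. The same reasoning applies to $A_*$, so $QAA^T=QA_*A_*^T$. The columns of both Gram matrices lie in $V$, and $Q$ is injective on $V$. Hence $AA^T=A_*A_*^T$, that is, $A=A_*O$ with $O$ orthogonal. The converse holds because $\tau(A_*)=1/\Lambda$.

*Proof of (b).* Apply (2.16) with the two integers $x=c\pm\frac12$, and average the results. Using $(a^2+b^2)/2\geqslant ab$ and $\sin(u-h)\sin(u+h)=\sin^2u-\sin^2h$, we obtain
$$\tau^{-2}\geqslant\sum_{j=1}^n\ell_j(c-\tfrac12)\,\ell_j(c+\tfrac12)=\sum_{j=1}^n\ell_j(c)^2\prod_{l\in[n]\setminus\{j\}}(1-\epsilon_l),\qquad\epsilon_l=\frac{\sin^2h}{\sin^2(\pi(c-l)/N)}.$$
The numbers $c-l$, $l\in[n]$, are the midpoints of the unit intervals that make up $[k/2,N-k/2]$. Since $\csc^2$ is convex on $(0,\pi)$,
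$$\sum_{l=1}^n\epsilon_l\leqslant h^2\int_{k/2}^{N-k/2}\csc^2\frac{\pi u}N\,du=h\cot kh\leqslant\frac1k .$$
Each product above is therefore at least $1-1/k$, and (2.13) follows. $\square$

For matrices of size $n+2$ by $n$, no sign hypothesis remains.

**THEOREM 2.7.** *Let $n\geqslant2$, $N=n+2$ and $L=\cos\frac\pi N\big/\big(1-\cos\frac\pi N\big)$. Every real $N$ by $n$ matrix $A$ with rows of norm at most 1, or more generally with $\|A\|_F^2\leqslant N$, satisfies*
$$\tau(A)\leqslant\sqrt{\frac{n+2}{n+2L^2}}, \tag{2.18}$$
*and this bound is attained. Equality holds if and only if, after a permutation and sign changes of the rows,*
$$\langle\mathbf a_p,\mathbf a_{p'}\rangle=\frac1{n+2L^2}\sum_{r=1}^n\Big(1+L\,\frac{\cos(\theta_r/2)}{\sin h}\Big)\cos\big((p-p')\theta_r\big)\qquad(p,p'\in[N]). \tag{2.19}$$

*Proof.* We may assume that $\tau(A)>0$. By Lemma 2.1, Theorem 2.6(a) applies, and it remains to compute $\Lambda$ and the weights. By (2.5),
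$$|\ell_j(n+1)|=\frac{\sin2jh}{\sin2h},\qquad|\ell_j(n+2)|=\frac{\sin2(j+1)h}{\sin2h}. \tag{2.20}$$
Since $\sum_{j=1}^{N-1}\sin2jh=\cot h$, we get
$$L_{n+1}=L_{n+2}=\frac{\cot h}{\sin2h}-1=L.$$
So $N\Lambda^2=n+2L^2$ by (2.4), which gives (2.18). The two numbers in (2.20) have sum
$$\frac{\sin(2j+1)h}{\sin h}=\frac{\cos(\theta_j/2)}{\sin h}.$$
Substituting in (2.11) shows that (2.19) is the Gram matrix of $A_*$. $\square$

**REMARK 2.8.** Lemma 2.1 and Theorem 2.6(a) also contain the two theorems of [11]. If $N=n+1$, then (2.5) gives $L_N=n$ and $\Lambda^2=n$, and the rows of $A_*$, taken with alternating signs, form a regular simplex. If $n=2$, then $1/\Lambda=\sqrt2\sin h$, and the rows of $A_*$ are $N$ adjacent vertices of a regular $2N$-gon. For 6 vectors in $\mathbb R^4$, the size examined in [11, Section 3], Theorem 2.7 gives the maximum
$$\sqrt{\frac{3}{23+12\sqrt3}}\approx0.2618 .$$

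**COROLLARY 2.9.** *For fixed $k$ and $n\to\infty$,*
$$\frac1\Lambda\sim\frac{\pi^k\,(k-1)!}{\binom{2k-2}{k-1}^{1/2}\int_0^\pi\sin^{k-1}u\,du}\;n^{-(k-1/2)}. \tag{2.21}$$
*For fixed $n$ and $N\to\infty$,*
$$\frac1\Lambda\sim\frac{\pi^{n-1}(n-1)!}{\binom{2n-2}{n-1}^{1/2}}\;N^{-(n-1)}. \tag{2.22}$$

*Proof.* Fix $k$ and $0\leqslant a<k$. By (2.5), uniformly in $j$,
$$|\ell_j(n+1+a)|=\frac{(N/\pi)^{k-1}}{a!\,(k-1-a)!}\Big(\sin^{k-1}\frac{\pi j}N+o(1)\Big).$$
Sum over $j$, and use (2.4) and $\sum_a\binom{k-1}a^2=\binom{2k-2}{k-1}$. This gives (2.21). For fixed $n$ we have $|\ell_j(c)|\sim(N/\pi)^{n-1}/((j-1)!\,(n-j)!)$, which gives (2.22). $\square$

In particular, the maximum in Theorem 2.7 is asymptotic to $\frac{\pi^2}{2\sqrt2}\,n^{-3/2}$.

## 3. Tight frames and non-cyclic frames

The extremal frames in [11] are tight. The eigenvalues of $A_*^TA_*$ are the numbers $N\lambda_r$, and for $N=n+2$ and $n\geqslant3$ they are not all equal, by (2.19). So no tight frame is extremal in those sizes. If we restrict attention to tight cyclic frames, the lemmas of Section 2 solve the problem in every size.

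**PROPOSITION 3.1.** *Let $2\leqslant n<N$, and let $E=(|\ell_j(m)|)_{n<m\leqslant N,\ j\in[n]}$. Every cyclic $N$ by $n$ matrix $A$ with orthonormal columns satisfies*
$$\tau(A)\leqslant(1+\|E\|^2)^{-1/2},$$
*where $\|E\|$ is the operator norm. Equality holds if the column space of $A$ is $V$.*

*Proof.* We may assume that the column space is positive. Put $\Gamma_p=(|\gamma_j^p(m)|)_{m>n,\,j\in[n]}$. By Lemma 2.3, taking these absolute values only changes the signs of whole columns. So for $S=[n]+p$,
$$\|A_S^{-1}\|^2=\|AA_S^{-1}\|^2=1+\|\Gamma_p\|^2 .$$
By (2.7), the mean of the matrices $\Gamma_p$ dominates $E$ entrywise. Hence $\max_p\|\Gamma_p\|\geqslant\|E\|$, which proves the bound.

If the column space is $V$, then $N\|A^Ty\|^2=\sum_{r\leqslant n}|\hat y_r|^2$. For $y$ with at most $n$ nonzero entries, (2.1) and Lemma 2.5 give $\|y\|^2\leqslant(1+\|E\|^2)\|A^Ty\|^2$. This proves equality. $\square$

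Next we show that Theorem 2.6 fails for general matrices once both the rank and the corank exceed 2 and one of them is fixed. This is a consequence of known constructions for Heilbronn's problem.

**PROPOSITION 3.2.** *Fix $d\geqslant3$, and let $n=d$ or $n=N-d$. There is $b_d>0$ such that, for all large $N$, some $N$ by $n$ matrix with rows of norm at most 1 has $\tau\geqslant b_d(\log N)/\Lambda$.*

*Proof.* By [9] for $d=3$, and by [10] in general, there are $N$ points $x_p\in[0,1]^{d-1}$ such that any $d$ of them span a simplex of volume $\Omega(N^{-(d-1)}\log N)$. Let $B$ have the rows $(1,x_p)/\sqrt d$. The singular values of its square submatrices are at most $\sqrt d$, so
$$\tau(B)=\Omega(N^{-(d-1)}\log N).$$
Together with (2.22), this settles the case $n=d$.

For $n=N-d$, let $[\,A\ \ U\,]$ be an orthogonal matrix in which $U$ has the same column space as $B$. The rows of $A$ have norm at most 1. Since $\|B\|\leqslant\sqrt N$, we have $\tau(U)\geqslant\tau(B)/\sqrt N$. For $|S|=n$ and $T=[N]\setminus S$,
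$$A_SA_S^T=I-U_SU_S^T,\qquad U_T^TU_T=I-U_S^TU_S .$$
Hence $\sigma_n(A_S)=\sigma_d(U_T)$, and $\tau(A)=\tau(U)$. Now apply (2.21) with $k=d$. $\square$

**REMARK 3.3.** Thus, for fixed $k\geqslant3$, the rate $n^{-(k-1/2)}$ is the exact order for cyclic matrices but is not an upper bound for all matrices. For $d=3$ the gap is a power of $N$. Indeed, [15] constructs $N$ points in the unit square such that every strip containing three of them has width at least $N^{-3/2+o(1)}$. For these points $\tau(B)\geqslant N^{-3/2+o(1)}$, so the factor $\log N$ can be replaced by $N^{1/2+o(1)}$.

## 4. On applications

### 4.1. On robustness of frames to erasures

Suppose that $k$ entries of $Ax$ are erased, and that the other $n$ are perturbed by an error of norm at most $\varepsilon$. Solving the remaining square system recovers $x$ with worst-case error $\varepsilon/\tau(A)$.

Theorem 2.7 therefore identifies the best real frame of $n+2$ vectors for two erasures, at a given total energy $\|A\|_F^2$. For more erasures, Theorem 2.6 applies to every code that evaluates polynomials of degree less than $n$ at distinct real nodes, whatever the nodes, nonzero weights and basis. For the sizes in part (a), no such code of the same energy has a smaller worst-case error than $A_*$.

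### 4.2. On stability of phase retrieval

Let $N=2n-1$ and $\tau(A)>0$. Then $\tau(A)$ is the parameter $\omega(A)$ of Balan and Wang (see [14]). Its reciprocal is the worst-case amplification of small noise in recovering $\pm x$ from $|Ax|$ [1, Theorem 4.2]. They conjectured that $\omega(A)\leqslant C\beta^n\max_p\|\mathbf a_p\|$ for absolute constants $C$ and $\beta<1$. We obtain this for cyclic matrices, with the optimal exponential rate.

**COROLLARY 4.1.** *The supremum of $\omega(A)$ over all cyclic $2n-1$ by $n$ matrices with rows of norm at most 1 is*
$$\exp\Big(-\Big(\frac{4G}\pi+o(1)\Big)n\Big)\qquad(n\to\infty),$$
*where $G=\int_0^{\pi/4}\log\cot u\,du$ is Catalan's constant and $e^{4G/\pi}\approx3.21$.*

*Proof.* By Theorem 2.6, the supremum lies between $1/\Lambda$ and $2/(\sqrt3\,\Lambda)$. Also $\log\Lambda=\max_j\log|\ell_j(c)|+O(\log n)$. With $D(a)=\prod_{u=1}^a\sin(\pi u/N)$, we have
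$$|\ell_j(c)|=\frac{\prod_{l\in[n]\setminus\{j\}}\cos(\theta_l/2)}{D(j-1)\,D(n-j)} .$$
The logarithm of the numerator is $\frac{2N}\pi\int_0^{\pi/4}\log\cos u\,du+o(N)$, uniformly in $j$.

The factors $\sin(\pi u/N)$ increase for $u\leqslant n-1$, so the denominator is smallest at $j=\lceil n/2\rceil$. There its logarithm is $\frac{2N}\pi\int_0^{\pi/4}\log\sin u\,du+o(N)$, since the Riemann sums of a monotone integrable function converge. Hence $\log\Lambda=2GN/\pi+o(N)$, and the result follows. $\square$

For comparison, Gaussian matrices have $\omega=4^{-n+o(n)}$ in probability [14], and exponential ill-conditioning of contiguous Fourier submatrices is well known (see [3]). Corollary 4.1 shows that no cyclic frame improves on the exponential rate of the harmonic frame $A_*$. It does not settle the conjecture for non-cyclic matrices.
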